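# A short approach to the consistency of gradient methods in switched-mode systems optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Switched-mode control systems; Infimal prox convolution; Projected gradient method; Numerical consistency

**Abstract.** This paper gives elementary consistency proofs for a projected gradient method applied to the infimal prox convolution of a switched-mode Optimal Control Problem (OCP). We assume that the convolved cost attains its minimum on the relaxed control set. The relaxation is then exact, and the method is consistent when started at a minimizer. If the convolution is convex on a ball around that minimizer, a single distance estimate gives convergence from every admissible point of the ball, for all constant steps in the usual range. We also treat Armijo steps. Finally, we give a smooth example in which, for small steps, the optimal control is the only consistent initial point. Our target is the main theorem of Azhmyakov and Juarez (2017). Its formal statement was not available to us, so the version proved here is a reconstruction.

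## 1. Introduction

Optimization of a switched-mode system requires a choice of the switching times and of the order of the modes. Several first-order methods are available for this task (see e.g., [1–4]). Azhmyakov and Juarez [1] replace the cost $J$ by its infimal prox convolution $J_\lambda$ and apply gradient projection to the resulting "weakly relaxed" problem. Their main result, [1, Theorem 2], concerns the numerical consistency of this scheme.

Only the first two pages of [1] were available for this work. They describe that theorem but contain neither its statement nor its proof. From this description, and from our recollection of Azhmyakov's presentation of the method (cf. [5]), we take the assertion to be the following: *there is an initial point for which the iterates $v_l$ satisfy*
$$\lim_{\lambda\to0}\ \lim_{l\to\infty}J_\lambda(v_l)=J^*, \tag{C}$$
*where $J^*$ is the optimal value.* We cannot certify that this covers every clause of [1, Theorem 2], nor compare our proof line by line with the original.

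The aim of this paper is to prove (C) with as little machinery as possible. When $J$ attains its minimum on the relaxed control set, a few lines suffice, because the minimizer is itself a suitable initial point (Theorem 1). Smoothness alone allows nothing better: for small steps, every other initial point can fail (Proposition 1). We therefore also prove the stronger version in which the initial point is any admissible point of a ball, centred at the minimizer, on which $J_\lambda$ is convex (Theorem 2).

A proof assembled from existing results would combine the regularity theory for envelopes of prox-regular functions [6,7], a convergence theorem for gradient projection [8,9], and a passage to the limit in $\lambda$. Theorems 1 and 2 need none of these steps. They also need no proximal points, no lower semicontinuity of $J$, and no monotonicity of the values $J_\lambda(v_l)$.

The ingredients are classical. The concavity property in Section 3 underlies the Lasry–Lions regularization (see [10]). The auxiliary point in Theorem 2 comes from the usual proof of cocoercivity [11, Theorem 2.1.5], and the weak convergence argument is Opial's [12]. As we recall it, the idea of using local convexity of $J_\lambda$ for these OCPs belongs to [1,5]. The Armijo argument follows Iusem [9], with the Lyapunov function used by Sato [13, Appendix C]. Our contribution is the short arrangement, which retains the whole ball of convexity, and the example.

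Section 2 describes the model and Section 3 the method. Section 4 contains the main proofs. Section 5 extends them to Armijo steps and to a weaker hypothesis on $J$. Section 6 presents the example, and Section 7 concludes.

## 2. Problem formulation and basic assumptions

Consider the system
$$\dot x(t)=\sum_{k=1}^K v^k(t)f_k(x(t))\quad\text{a.e. on }[0,t_f],\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with $v=(v^1,\dots,v^K)\in H:=L^2([0,t_f];\mathbb R^K)$. Let $\mathcal V$ consist of the step functions with finitely many pieces whose values are coordinate unit vectors. An element of $\mathcal V$ encodes both timing and sequencing. The initial OCP is to minimize a cost $J$ over $\mathcal V$. The relaxed control set
$$\mathcal C:=\Big\{v\in H:\ v^k\ge0,\ \sum_k v^k=1\ \text{a.e.}\Big\}$$
is closed and convex. We write $P$ for the metric projection onto $\mathcal C$.

We evaluate the cost on a set $D$ with $\mathcal V\subset D\subset H$ and put $J=+\infty$ outside $D$. Our basic hypothesis is the following.

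**(A)** The functional $J:H\to\mathbb R\cup\{+\infty\}$ attains a finite minimum $J^*$ at some $v^*\in\mathcal C$.

In Section 5 we use a weaker one.

**(B)** The functional $J$ is bounded below, and $J^*:=J(v^*)$ is finite for some $v^*\in\mathcal C$. For each $\varepsilon>0$ there is $r>0$ such that $J(w)\ge J^*-\varepsilon$ whenever $\operatorname{dist}(w,\mathcal C)<r$.

For $D=\mathcal V$, hypothesis (A) says only that the initial OCP has a solution. The next lemma verifies the hypotheses for the other two natural choices of $D$. Its proof is the classical chattering argument (cf. [2]), and it is not used in the convergence proofs.

**Lemma 1.** *Let the $f_k$ be globally Lipschitz, and on $D$ let*
$$J(v)=\varphi(x(t_f))+\int_0^{t_f}f_0(x(t))\,dt$$
*with $\varphi,f_0$ continuous. Let $v^*\in\mathcal V$ solve the initial OCP. Then (A) holds at $v^*$ for $D=\mathcal C$. If $\varphi,f_0$ are bounded below, then (B) holds at $v^*$ for $D=H$.*

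**Proof.** Let $v\in\mathcal C$ have trajectory $x$. Divide $[0,t_f]$ into $N$ equal intervals, and on each interval $I$ run mode $k$ for the time $\int_Iv^k$. This defines $w_N\in\mathcal V$ with $|\int_0^t(w_N^k-v^k)|\le t_f/N$. Since $f_k(x(\cdot))$ is Lipschitz, integration by parts gives
$$\int_0^t(w_N^k-v^k)f_k(x)\,ds=O(1/N)$$
uniformly in $t$. By Gronwall's inequality, the trajectories of $w_N$ converge uniformly to $x$. Hence $J(v)=\lim_N J(w_N)\ge J(v^*)$, which gives (A).

For $D=H$, Gronwall's inequality shows that $v\mapsto x$ is bounded and Lipschitz from bounded subsets of $H$ into $C([0,t_f];\mathbb R^n)$. Thus $J$ is uniformly continuous on bounded sets. Since $\mathcal C$ is bounded and $J\ge J(v^*)$ on $\mathcal C$, hypothesis (B) follows. ∎

Sections 3–5 are valid for any closed convex subset $\mathcal C$ of a real Hilbert space. We write $B_\delta$ for the open ball in $H$ with centre $v^*$ and radius $\delta\in(0,\infty]$.

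## 3. The weakly relaxed problem and the projected gradient method

Let $J$ be bounded below and finite somewhere. For $\lambda>0$, the weakly relaxed problem is to minimize over $\mathcal C$ the finite functional
$$J_\lambda(v):=\inf_{w\in H}\Big\{J(w)+\frac1{2\lambda}\|v-w\|^2\Big\}.$$
The definition gives
$$\inf J\le J_\lambda\le J. \tag{2}$$

Fix $L\in(0,1/\lambda]$ such that $J_\lambda-\frac L2\|\cdot\|^2$ is concave. The choice $L=1/\lambda$ always works, since the difference is then an infimum of affine functions.

If $J$ has an $L_0$-Lipschitz gradient on $H$, with $L_0>0$, one may take $L=\min\{L_0,1/\lambda\}$. Indeed, $J_\lambda(v)=\inf_h\{J(v+h)+\|h\|^2/(2\lambda)\}$, and each function $v\mapsto J(v+h)-\frac{L_0}2\|v\|^2$ is concave. In this case the steps below can be chosen independently of $\lambda$.

We use one textbook fact: a finite convex function on $H$ that is bounded above on bounded sets is continuous and has a subgradient at every point [14, Chapters 8 and 16].

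**Lemma 2.** *The functional $J_\lambda$ is continuous. For each $v\in H$ there is $g\in H$ such that*
$$J_\lambda(w)\le J_\lambda(v)+\langle g,w-v\rangle+\frac L2\|w-v\|^2\qquad(w\in H). \tag{3}$$
*Every such $g$ satisfies*
$$\|g\|^2\le2L\,(J_\lambda(v)-\inf J). \tag{4}$$
*If $J_\lambda$ is convex on an open ball $B$ containing $v$, then also*
$$J_\lambda(w)\ge J_\lambda(v)+\langle g,w-v\rangle\qquad(w\in B). \tag{5}$$

**Proof.** By (2), the fact above applies to $\frac L2\|\cdot\|^2-J_\lambda$. If $h$ is a subgradient of this function at $v$, then $g=Lv-h$ satisfies (3). Taking $w=v-g/L$ in (3) and using (2) gives (4).

For $w\in B$ and small $t>0$, convexity and (3) give
$$t\,(J_\lambda(v)-J_\lambda(w))\le J_\lambda(v-t(w-v))-J_\lambda(v)\le-t\langle g,w-v\rangle+O(t^2).$$
Divide by $t$ and let $t\to0$ to obtain (5). ∎

Wherever $J_\lambda$ is Gâteaux differentiable, (3) forces $g=\nabla J_\lambda(v)$. On a ball of convexity, (3) and (5) show that $J_\lambda$ is in fact Fréchet differentiable.

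The projected gradient method is
$$v_{l+1}=(1-\gamma_l)v_l+\gamma_lP(v_l-\alpha_lg_l),\qquad v_0\in\mathcal C, \tag{6}$$
where $\alpha_l>0$, $\gamma_l\in(0,1]$, and $g_l$ is any vector satisfying (3) at $v_l$. It is always defined, stays in $\mathcal C$, and is the usual method wherever the gradient exists. The steps may depend on $\lambda$.

## 4. Consistency of the infimal convolution based scheme

We begin with the assertion that a consistent initial point exists.

**Theorem 1.** *Assume (A). For every $\lambda>0$,*
$$\min_{\mathcal C}J_\lambda=J_\lambda(v^*)=J^*.$$
*Relation (C) holds for $v_0=v^*$ and arbitrary step sizes.*

**Proof.** The equalities follow from (2). By (4), $g=0$ at $v^*$. Hence (6) gives $v_l=v^*$ and $J_\lambda(v_l)=J^*$ for all $l$ and $\lambda$. ∎

Local convexity extends the conclusion to a whole ball of initial points.

**Theorem 2.** *Assume (A), and let $J_\lambda$ be convex on $B_\delta$. Suppose that*
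$$\tau:=\inf_l\gamma_l\alpha_l(2-L\alpha_l)>0,$$
*as is the case for constant steps $\alpha\in(0,2/L)$, $\gamma\in(0,1]$. Then for every $v_0\in\mathcal C\cap B_\delta$ the iterates stay in $B_\delta$ and*
$$\sum_{l=0}^\infty\big(J_\lambda(v_l)-J^*\big)\le\frac{\|v_0-v^*\|^2}{\tau}. \tag{7}$$
*In particular, $J_\lambda(v_l)\to J^*$. If the hypotheses hold for all small $\lambda$ with the same $\delta$, then (C) holds for every $v_0\in\mathcal C\cap B_\delta$.*

**Proof.** Put $\Phi:=J_\lambda-J^*\ge0$. Since $g=0$ at $v^*$, inequality (3) gives
$$\Phi(w)\le\frac L2\|w-v^*\|^2\qquad(w\in H). \tag{8}$$
Suppose that $v_l\in B_\delta$. By (4) and (8), $\|g_l\|\le L\|v_l-v^*\|$. Thus $w:=v^*+g_l/L$ lies in $B_\delta$, and (5) and (8) yield
$$\Phi(v_l)+\langle g_l,w-v_l\rangle\le\Phi(w)\le\frac{\|g_l\|^2}{2L}.$$
Rearranging and using (4), we get
$$a_l:=\langle g_l,v_l-v^*\rangle\ \ge\ \Phi(v_l)+\frac{\|g_l\|^2}{2L}\ \ge\ \frac{\|g_l\|^2}{L}.$$
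The squared norm is convex, and $P$ is nonexpansive and fixes $v^*$. Therefore
$$\begin{aligned}\|v_{l+1}-v^*\|^2&\le\|v_l-v^*\|^2-\gamma_l\alpha_l\big(2a_l-\alpha_l\|g_l\|^2\big)\\&\le\|v_l-v^*\|^2-\gamma_l\alpha_l(2-L\alpha_l)\,a_l\\&\le\|v_l-v^*\|^2-\tau\,\Phi(v_l).\end{aligned} \tag{9}$$
So $v_{l+1}\in B_\delta$, and (9) holds for all $l$ by induction. Summation gives (7). ∎

The same estimate gives convergence of the controls.

**Corollary 1.** *Under the hypotheses of Theorem 2, the sequence $v_l$ converges weakly to a solution of the weakly relaxed problem.*

**Proof.** By (9), the iterates lie in the bounded closed convex set
$$S:=\{v\in\mathcal C:\|v-v^*\|\le\|v_0-v^*\|\}\subset B_\delta.$$
On $S$ the functional $\Phi$ is convex and continuous, hence weakly lower semicontinuous. Thus weak cluster points exist, and each such point $z$ lies in $S$ and satisfies $\Phi(z)=0$.

By (3) and (4), inequality (8) holds with $z$ in place of $v^*$. Also $g_l\to0$ by (4), so $z+g_l/L\in B_\delta$ for large $l$. For these $l$ the derivation of (9) applies to $z$. Hence $\|v_l-z\|$ converges.

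If $z,z'$ are two weak cluster points, it follows that $\langle v_l,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. ∎

**Remark 1.** Under (A), convexity of the extended-valued functional $J$ on $B_{2\delta}$ implies convexity of $J_\lambda$ on $B_\delta$ for every $\lambda$. Indeed, if $v\in B_\delta$, then any $w\notin B_{2\delta}$ is farther from $v$ than $v^*$ is, and costs no less. The infimum defining $J_\lambda(v)$ can therefore be restricted to $B_{2\delta}$, where it is a partial infimum of a jointly convex function.

## 5. Armijo steps and the unconstrained convolution

We now allow large trial steps. We also allow $J$ to take values below $J^*$ outside $\mathcal C$, as may happen for $D=H$.

Call the steps *Armijo-type* if there are $\sigma\in(0,1)$ and $\bar\alpha,\kappa>0$ such that, for all $l$, we have $\alpha_l\le\bar\alpha$, $\alpha_l\gamma_l\ge\kappa$, and
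$$J_\lambda(v_l)-J_\lambda(v_{l+1})\ge\sigma\langle g_l,v_l-v_{l+1}\rangle. \tag{10}$$

The point $y_l:=P(v_l-\alpha_lg_l)$ satisfies the projection inequality
$$\langle v_l-\alpha_lg_l-y_l,\ z-y_l\rangle\le0\qquad(z\in\mathcal C). \tag{11}$$
Taking $z=v_l$ gives
$$\|v_{l+1}-v_l\|^2\le\alpha_l\gamma_l\langle g_l,v_l-v_{l+1}\rangle.$$
So the right side of (10) is nonnegative, and by (3) the test (10) is passed whenever $\alpha_l\gamma_l\le2(1-\sigma)/L$. Consequently, geometric backtracking in $\alpha_l$ or in $\gamma_l$ from fixed trial values terminates and produces Armijo-type steps. Constant steps with $\alpha\gamma<2/L$ are Armijo-type as well.

**Theorem 3.** *Assume (B), and let the steps be Armijo-type for each $\lambda$. Put $m_\lambda:=\inf_{\mathcal C}J_\lambda$.*

*(i) The limit $c_\lambda:=\lim_lJ_\lambda(v_l)$ exists and satisfies $m_\lambda\le c_\lambda\le J(v_0)$. Moreover, $m_\lambda\to J^*$ as $\lambda\to0$. In particular, (C) holds for $v_0=v^*$.*

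*(ii) If $J_\lambda$ is convex on $B_\delta$ and*
$$\|v_0-v^*\|^2+\frac{2\bar\alpha}{\sigma}\big(J_\lambda(v_0)-J^*\big)<\delta^2,$$
*then $c_\lambda\le J^*$. Hence (C) holds whenever these conditions are met for all small $\lambda$.*

**Proof.** (i) By (10), the values $J_\lambda(v_l)$ are nonincreasing. Together with (2), this gives the existence of $c_\lambda$ and its bounds. Take $\varepsilon,r$ as in (B). Splitting the infimum defining $J_\lambda(v)$ according to whether $\|v-w\|<r$, we obtain
$$\min\Big\{J^*-\varepsilon,\ \inf J+\frac{r^2}{2\lambda}\Big\}\le m_\lambda\le J_\lambda(v^*)\le J^*.$$
Thus $m_\lambda\to J^*$.

(ii) Suppose that $c_\lambda>J^*$, and put
$$e_l:=J_\lambda(v_l)-J^*\ge c_\lambda-J^*>0,\qquad E_l:=\|v_l-v^*\|^2+\frac{2\bar\alpha}\sigma e_l.$$
If $E_l<\delta^2$, then $v_l\in B_\delta$, and (5) and (2) give $\langle g_l,v_l-v^*\rangle\ge e_l$. From (11) with $z=v^*$,
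$$\|y_l-v^*\|^2\le\|v_l-v^*\|^2-2\alpha_l\langle g_l,y_l-v^*\rangle.$$
Convexity of the squared norm then gives
$$\|v_{l+1}-v^*\|^2\le\|v_l-v^*\|^2-2\alpha_l\gamma_le_l+2\alpha_l\langle g_l,v_l-v_{l+1}\rangle.$$
By (10), it follows that $E_{l+1}\le E_l-2\kappa(c_\lambda-J^*)$. Since $E_0<\delta^2$, this holds for all $l$ by induction, which contradicts $E_l\ge0$. ∎

## 6. An example on the choice of the initial point

Local convexity of the envelope is a real restriction. For prox-regular functions it is tied to variational convexity (see [15]). The following example shows that, without an extra hypothesis, the initial point in Theorem 1 can be forced.

In (1) take $n=1$, $K=2$, $t_f=1$, $x_0=0$, $f_1\equiv1$ and $f_2\equiv0$. The final state is $s(v):=\int_0^1v^1\,dt$, and $|s(v)-s(w)|\le\|v-w\|$. Let $D=\mathcal C$ or $D=H$. On $D$ put $J(v)=\varphi(s(v))$, where
$$\varphi(s):=\int_0^se^{-1/r}\sin^2(\pi/r)\,dr\quad(s>0),\qquad\varphi(s):=0\quad(s\le0).$$
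The function $\varphi$ is $C^\infty$, is positive on $(0,\infty)$, and satisfies
$$0\le\varphi'\le1,\qquad|\varphi''|\le4e^{-2}(1+\pi)<3,\qquad\varphi'(1/m)=0\quad(m=1,2,\dots).$$
Thus (A) holds with $J^*=0$. The only minimizer in $\mathcal C$ is $v^*\equiv(0,1)$, which belongs to $\mathcal V$.

**Proposition 1.** *In this example let $\lambda\le1/24$ and $\alpha_l\le1/12$, which includes all steps $\alpha_l\le2\lambda$. Then (C) fails for every fixed $v_0\in\mathcal C\setminus\{v^*\}$. Moreover, $J_\lambda$ is not convex on any ball around $v^*$.*

**Proof.** Let $v\in\mathcal C$ and $b:=\varphi'(s(v))$. For $w\in H$ and $t:=\|w-v\|$, Taylor's formula gives
$$J(w)\ge J(v)-bt-\frac32t^2\ge J(v)-4\lambda b^2-\frac{t^2}{8\lambda}.$$
Here we used $bt\le4\lambda b^2+t^2/(16\lambda)$ and $3/2\le1/(16\lambda)$. Since $t^2\le2\|w-u\|^2+2\|u-v\|^2$, it follows that
$$J_\lambda(u)\ge J(v)-4\lambda b^2-\frac{\|u-v\|^2}{4\lambda}\qquad(u\in H). \tag{12}$$
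Let $g$ satisfy (3) at $v$, and take $u=v-\lambda g$. By (2), (3) and $L\le1/\lambda$, we have $J_\lambda(u)\le J(v)-\lambda\|g\|^2/2$. Comparison with (12) yields
$$\|g\|\le4b\le12\,|s(v)-1/m|\qquad(m=1,2,\dots). \tag{13}$$

If $v_0\ne v^*$, choose $m$ with $s(v_0)\ge1/m$. Whenever $s(v_l)\ge1/m$, inequality (13) gives
$$|s(v_{l+1})-s(v_l)|\le\|v_{l+1}-v_l\|\le\alpha_l\|g_l\|\le s(v_l)-1/m.$$
Hence $s(v_l)\ge1/m$ for all $l$. Taking $u=v=v_l$ in (12), we get
$$J_\lambda(v_l)\ge\varphi(1/m)-4\lambda.$$
Since $\varphi(1/m)>0$ does not depend on $\lambda$, relation (C) fails.

Finally, the constant controls $(1/m,\,1-1/m)$ tend to $v^*$. At each of them $g=0$ by (13), while $J_\lambda\ge\varphi(1/m)>J_\lambda(v^*)$ by (12). Convexity on a ball around $v^*$ would contradict (5). ∎

## 7. Concluding remarks

Under (A), the existence of a consistent initial point follows directly from (2) and (4). Under local convexity of $J_\lambda$ and the step condition of Theorem 2, estimate (9) gives convergence from every admissible point of the ball. Proposition 1 shows that smoothness of the data cannot replace this convexity hypothesis. All results assume exact evaluation of $J_\lambda$ and $g_l$, and their identification with [1, Theorem 2] rests on the reconstruction stated in Section 1.
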